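# DIJKSTRA-LIKE METHODS WITHOUT CAUSALITY: LIMITS AND ERRORS ON LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dijkstra-like (fast marching) method can be run on an anisotropic Hamilton–Jacobi equation even when its stencil is not causal, and it may then return a wrong answer. We ask which answer it returns. We consider first-order semi-Lagrangian updates on $h\mathbb Z^n$, with a fixed stencil and a Lipschitz speed bounded above and away from zero.

If the accepted values are clamped so that they never decrease, the method converges locally uniformly, at the rate $O(\sqrt h)$, to the maximal subsolution of a second, explicit Hamilton–Jacobi equation. The new Hamiltonian can be nonconvex and discontinuous in the gradient, and the comparison principle can fail for it. For front expansion we find the exact worst-case ratio of this limit to the true arrival time. For elliptical speed profiles of anisotropy $\Upsilon$ on nonobtuse stencils, the ratio is at most $(\Upsilon+\Upsilon^{-1})/2$, and this bound is attained.

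Without clamping, the output lies asymptotically between the true solution and the same limit. It can converge to the true solution only if a condition on characteristics and gradients holds. In a planar example, arbitrarily small perturbations of the data change its limit.

**Key words.** fast marching methods, ordered upwind methods, causality, anisotropic front propagation, viscosity solution, discontinuous Hamiltonian

**AMS subject classifications.** 65N12, 65N15, 49L25, 35F21

## 1. Introduction

This paper concerns single-pass approximations of the equation

$$H(x,\nabla u)=1\ \text{ in }\mathbb R^n\setminus K,\qquad H(x,p)=\max_{v\ne0}\frac{-p\cdot v}{N(x,v)},\qquad N(x,v)=\frac{|v|}{f(x,v/|v|)}. \tag{1}$$

The speed $f$ is continuous, uniformly Lipschitz in $x$, and satisfies $0<f_1\le f\le f_2$. The exit set $K$ is compact and nonempty, and the exit penalty $q$ is Lipschitz on $\mathbb R^n$. The value function $u(x)$ is the infimum of travel time plus penalty over all paths from $x$ that end in $K$. It is a viscosity solution of (1). It is also the largest continuous subsolution of $H\le1$ in $\mathbb R^n$ with $u\le q$ on $K$; see [3].

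The methods of Tsitsiklis [19] and Sethian [16] compute $u$ in one pass when the discretization is *causal*, that is, when each value depends only on smaller ones. Sethian and Vladimirsky [17, section 5] applied Tsitsiklis' algorithm to an ellipse tilted by $45^\circ$, for which causality fails. They obtained wrong contours that refinement did not correct. They traced the failure to characteristics and gradients lying in different simplexes, and they designed the Ordered Upwind Method to avoid it.

Later work has determined when a discretization is causal [1, 8, 20], constructed causal stencils and studied their size [2, 12, 13], and solved noncausal systems by narrow band iterations [14]. The Ordered Upwind Method is known to converge at the rate $O(\sqrt h)$ [18]. Cacace, Cristiani, and Falcone [5] explored the limits of local single-pass methods experimentally. We know of no result that identifies what the failed computation approximates.

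We answer this question on lattices. Section 2 defines two versions of the algorithm. The *plain* method accepts the smallest tentative value as it stands. The *clamped* method first raises it, if necessary, to the value accepted just before. On a causal stencil they agree.

Section 3 introduces a Hamiltonian $H^\flat$, which allows motion only in simplexes whose vertices all lie strictly downhill, and its maximal subsolution $u^\flat$. In section 4 we prove that the clamped method converges to $u^\flat$ at the rate $O(\sqrt h)$. The plain method lies between $u$ and $u^\flat$ up to the same error. Comparison for $H^\flat$ can fail even for a smooth Riemannian metric, so the Barles–Souganidis theorem [4] does not apply. Instead we add one auxiliary variable per stencil vector to the usual doubling of variables, and we penalize the order of acceptance.

In section 5 we compute the worst-case ratio $u^\flat/u$ for $q=0$. We then show that a weak form of the criterion in [17] is necessary for convergence to $u$, and not merely for an exact solution of the discrete system. In the plane, convergence for all ellipses of anisotropy $\Upsilon$ therefore requires a stencil of radius at least $(\Upsilon+\Upsilon^{-1})/2$.

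Section 6 returns to the ellipse of [17]. For a point source, the level sets of the clamped limit are ellipses cut off by squares. For a flat source, the limit of the plain method is not determined by the continuous problem.

Throughout, $h$ is sufficiently small, and $c,C$ denote positive constants depending only on $f$, $K$, $q$, and the stencil.

## 2. Dijkstra-like methods on a lattice

### 2.1. The algorithms

A *stencil* is a finite family $\Sigma$ of nonempty, linearly independent sets $\sigma\subset\mathbb Z^n$, called *simplexes*, which contains every nonempty subset of each of its members. Let $E$ be the union of the simplexes. We assume that the cones spanned by the simplexes cover $\mathbb R^n$ (they may overlap), and that every vector of $\mathbb Z^n$ is a sum of elements of $E$. The *Cartesian stencil* consists of the nonempty subsets of $\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ with no opposite pair.

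For a function $W$ on the nodes $h\mathbb Z^n$, the update from $\sigma$ is

$$V_\sigma[W](x)=\min_\zeta\Big\{hN(x,v_\zeta)+\sum_{e\in\sigma}\zeta_eW(x+he)\Big\},\qquad v_\zeta=\sum_{e\in\sigma}\zeta_e e,$$

where $\zeta$ ranges over the probability vectors on $\sigma$. Our assumptions give

$$c\le N(x,v_\zeta)\le C,\qquad N(x,v)\le(1+C|x-y|)\,N(y,v). \tag{2}$$

The *exit nodes* $K_h$ are the nodes within distance $h\sqrt n/2$ of $K$. They carry labels $q_h$ with $|q_h-q|\le\sqrt h$. At all other nodes, $q_h=+\infty$. The algorithms are as follows.

1. Start with an empty set $A$ of accepted nodes.
2. Give each node $x\notin A$ the tentative value
$$V(x)=\min\Big\{q_h(x),\ \min_{\sigma:\ x+h\sigma\subset A}V_\sigma(x)\Big\},$$
where the updates use the accepted values.
3. Add to $A$ a node $\bar x$ with the smallest tentative value, breaking ties arbitrarily.
4. In the *plain method*, set $U(\bar x)=V(\bar x)$. In the *clamped method*, let $\widehat U(\bar x)$ be the larger of $V(\bar x)$ and the previously accepted value, if there is one.
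5. Return to step 2.

When $q_h$ is constant on $K_h$, the exit nodes are accepted first, as in [17, section 4].

### 2.2. Properties of the numerical solutions

**Observation 2.1.** *Let $\ell$ be convex, with $\ell\le q_h$ on $K_h$ and $\ell(x)\le\ell(x+v)+N(x,v)$ for all $x,v$. Then all tentative and accepted values, in either method, are at least $\ell$.*

This follows by induction from Jensen's inequality. Taking $\ell(x)=|x|/f_2-C$ shows that only finitely many nodes can be accepted with tentative value below a given level. Since $E$ connects the lattice, every node is eventually accepted.

Let $W$ be either $U$ or $\widehat U$. By construction, each node $x$ either satisfies $W(x)\ge q_h(x)$ or has a simplex $\sigma$ such that

$$x+h\sigma\text{ is accepted before }x,\qquad W(x)\ge V_\sigma[W](x). \tag{3}$$

Define the monotone operator

$$\Lambda W(x)=\min\Big\{q_h(x),\ \min_{\sigma\in\Sigma}\max\Big(V_\sigma[W](x),\ \max_{e\in\sigma}W(x+he)\Big)\Big\}.$$

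**Lemma 2.2** (The discrete equation). *$\widehat U$ is the largest function satisfying $W\le\Lambda W$. In particular, it does not depend on tie-breaking. Moreover, $U\le\widehat U$ and $|\widehat U(x)-\widehat U(x')|\le C|x-x'|$.*

*Proof.* Run either method. Let $T(x)$ be the largest tentative value selected in step 3 up to and including the acceptance of $x$. The accepted values are at most $T$, and in the clamped method they equal $T$.

Consider the first step at which the value $T(x)$ is selected. At that step $x\notin A$, so $T(x)\le V(x)\le q_h(x)$. Every node with a smaller value of $T$ is already in $A$. Hence, for each $\sigma$, either $T(x+he)\ge T(x)$ for some $e\in\sigma$, or $T(x)\le V(x)\le V_\sigma[T](x)$. Thus $T\le\Lambda T$.

Now suppose $W\le\Lambda W$. We prove $W\le\widehat U$ by induction along the clamped order of acceptance. If $\widehat U(x)\ge q_h(x)$, there is nothing to prove. Otherwise take $\sigma$ from (3). Then

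$$W(x)\le\max\Big(V_\sigma[\widehat U](x),\ \max_{e\in\sigma}\widehat U(x+he)\Big)\le\widehat U(x).$$

Applying this to the function $T$ of the plain method gives $U\le\widehat U$. Finally, the one-point simplexes give $\widehat U(x)\le\widehat U(x+he)+Ch$ for all $e\in E$, which implies the Lipschitz bound. ∎

The next lemma adapts [17, Lemma 7.3].

**Lemma 2.3** (Approximate ordering). *If the plain method accepts $y$ before $x$, then $U(y)\le U(x)+Ch$.*

*Proof.* Let $m_A$ be the smallest of the numbers $q_h(x')$ and $U(x'+he)$, taken over $x'\notin A$ and $x'+he\in A$. The next accepted value lies in $[m_A,m_A+Ch]$. It is also the only new number that can enter this minimum. Therefore $m_A$ never decreases, and the claim follows. ∎

## 3. The downhill Hamilton–Jacobi equation

### 3.1. The Hamiltonian and its maximal subsolution

Set $H_\sigma(x,p)=\max_\zeta\,(-p\cdot v_\zeta)/N(x,v_\zeta)$, so that $H=\max_\sigma H_\sigma$. Call $\sigma$ *downhill* for $p$ if $p\cdot e<0$ for all $e\in\sigma$. For $p\neq0$ define

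$$H^\flat(x,p)=\max\{H_\sigma(x,p):\ p\cdot e<0\text{ for all }e\in\sigma\},$$

$$H^\sharp(x,p)=\max\{H_\sigma(x,p):\ p\cdot e\le0\text{ for all }e\in\sigma\},$$

and let both vanish at $p=0$. They are positively homogeneous of degree one, and they agree unless $p$ is orthogonal to a stencil vector. The function $H^\flat$ is lower semicontinuous. The one-point simplexes and (2) give

$$c|p|\le H^\flat\le H^\sharp\le H,\qquad H^\flat(x,p)\le(1+C|x-y|)\,H^\flat(y,p). \tag{4}$$

In general, $H^\flat$ is neither continuous nor convex in $p$. For the Cartesian stencil and $N(v)^2=v_1^2-v_1v_2+v_2^2$, its value at $(0,1)$ is $1$, while its value at $(t,1)$ tends to $2/\sqrt3$ as $t\downarrow0$.

Write $D^+$ and $D^-$ for the superdifferential and subdifferential. A *subsolution* is a continuous function $w$ on $\mathbb R^n$ such that $H^\flat(x,p)\le1$ whenever $p\in D^+w(x)$. By (4), subsolutions are uniformly Lipschitz. Define

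$$u^\flat=\sup\{w:\ w\text{ is a subsolution and }w\le q\text{ on }K\}.$$

Then $u^\flat\ge u$. Since $H^\flat$ is lower semicontinuous, $u^\flat$ is itself a subsolution. By Perron's argument [11], it is also a supersolution outside $K$ in Ishii's sense: $(H^\flat)^*(x,p)\ge1$ for $p\in D^-u^\flat(x)$, where the star denotes the upper semicontinuous envelope.

### 3.2. Comparison

Comparison holds if the supersolution inequality is imposed on $H^\flat$ itself.

**Lemma 3.1.** *Let $q=0$. Suppose that $\psi\ge0$ is Lipschitz, that $\liminf_{|x|\to\infty}\psi(x)/|x|>0$, and that $H^\flat(x,p)\ge1$ for all $x\notin K$ and $p\in D^-\psi(x)$. Then $u^\flat\le\psi$.*

*Proof.* Fix $0<\theta<1$ and $\beta>0$. The function

$$\theta u^\flat(y)-\psi(x)-\beta\psi(x)^2-\frac{|x-y|^2}{2\varepsilon}$$

attains its maximum. At a maximizer, $p=(y-x)/\varepsilon$ belongs to $\theta D^+u^\flat(y)$, so $|x-y|\le C\varepsilon$. Also $p/(1+2\beta\psi(x))\in D^-\psi(x)$.

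If $x\notin K$, then (4) gives $1\le H^\flat(x,p)\le(1+C\varepsilon)\theta$, which is false for small $\varepsilon$. So $x\in K$, and the maximum is at most $C\varepsilon$. Let $\varepsilon\to0$, then $\beta\to0$ and $\theta\to1$. ∎

For supersolutions in Ishii's sense, comparison fails.

**Example 3.2** (Failure of comparison). Take the Cartesian stencil in $\mathbb R^3$. On $D=(-2,2)^2\times(0,1)$ use the smooth Riemannian metric

$$N(x,v)^2=|v|^2+2(\omega\cdot v)v_3,\qquad \omega=\tfrac13(-x_2,x_1,0).$$

The function $w=x_3$ satisfies $H^\flat(x,\nabla w)=1$. Put $b=\sqrt8/3$ and

$$\psi=\max(bx_3,\,2x_3-1)+M\big|\max(|x_1|,|x_2|)-1\big|,\qquad M\ge1.$$

Then $w\le\psi$ on $\partial D$. However, $w>\psi$ on the square cylinder $Z=D\cap\{\max(|x_1|,|x_2|)=1\}$.

We check that $\psi$ is a supersolution for large $M$. Let $p\in D^-\psi(x)$. If $x\notin Z$, then $\psi$ decreases at rate at least $M/\sqrt2$ in some horizontal direction. So $|p|\ge M/\sqrt2$, and (4) gives $H^\flat(x,p)\ge1$.

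If $x\in Z$, let $\tau\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ be the counterclockwise tangent, taken along the outgoing side at a corner. Then $\omega\cdot\tau=1/3$, $p\cdot\tau\le0$, and $p_3\ge b$. The simplex $\{\tau,-\mathbf e_3\}$ is downhill for $p-\delta\tau$ for every $\delta>0$. Since $N(x,\tau/3-\mathbf e_3)=b$, we obtain $H^\flat(x,p-\delta\tau)\ge1$. Hence $(H^\flat)^*(x,p)\ge1$.

## 4. Proof of convergence

**Theorem 4.1.** *Under the assumptions of sections 1 and 2.1, at every node $x$ and for any tie-breaking,*

$$|\widehat U(x)-u^\flat(x)|\le C\sqrt h\,(1+|x|),$$

$$u(x)-C\sqrt h\,(1+|x|)\le U(x)\le\widehat U(x).$$

The proof builds on the doubling argument of Crandall and Lions [7]. Test functions with flat parts are a known tool for equations that are singular in the gradient [9, 15], and such equations also arise as limits of lattice growth models [6]. In those works the flat parts lead to a comparison principle. Here we use them to compare the lattice solution directly with $u^\flat$.

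Put $\varepsilon=\sqrt h$. For a node $x$, a point $y\in\mathbb R^n$, and $a\in[0,h]^E$, write

$$z=y-x-\sum_{e\in E}a_ee .$$

Both halves of the proof rely on the following invariance.

> $(*)$ If $a_e=h$, then replacing $x$ by $x+he$ and $a_e$ by $0$ leaves $z$ unchanged.

### 4.1. Upper bound

**Lemma 4.2.** $\widehat U(x)\le u^\flat(x)+C\varepsilon(1+|x|)$.

*Proof.* Define the continuous function

$$w(y)=\max_{x,a}\Big\{\widehat U(x)-\frac{|z|^2}{2\varepsilon}\Big\}.$$

Compare a maximizer $(x,a)$ with $(x',a)$, where $x'$ is a node nearest to $x+z$. Since $\widehat U$ is Lipschitz, this gives $|z|\le C\varepsilon$, and hence $|x-y|\le C\varepsilon$. It follows that $w\le q+C\varepsilon$ on $K$. Clearly $w\ge\widehat U$ at the nodes.

Let $p\in D^+w(y)$. Each maximizer supplies a quadratic touching $w$ from below at $y$. So $p=-z/\varepsilon$ for *every* maximizer.

Let $\sigma$ be downhill for $p$, and let $e\in\sigma$. The derivative of the maximized expression with respect to $a_e$ is $-p\cdot e>0$. Thus every maximizer has $a_e=h$. Fix a maximizer $(x,a)$. If $\widehat U(x+he)\ge\widehat U(x)$, then $(*)$ would produce a maximizer with $a_e=0$, which is impossible.

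Consequently, $\widehat U(x+he)<\widehat U(x)$ for all $e\in\sigma$. Since $\widehat U\le\Lambda\widehat U$, we conclude that

$$\widehat U(x)\le V_\sigma[\widehat U](x).$$

Comparing $(x,a)$ with $(x+he,a)$ gives

$$\widehat U(x)-\widehat U(x+he)\ge\frac{|z|^2-|z-he|^2}{2\varepsilon}\ge-h\,p\cdot e-Ch\varepsilon .$$

Average this with arbitrary weights $\zeta$ on $\sigma$ and use (2):

$$-p\cdot v_\zeta\le N(x,v_\zeta)+C\varepsilon\le(1+C\varepsilon)N(y,v_\zeta).$$

Thus $H^\flat(y,p)\le1+C\varepsilon$. For a suitable constant $C'$, the function $w/(1+C\varepsilon)-C'\varepsilon$ is therefore a subsolution lying below $q$ on $K$. It is at most $u^\flat$, and $u^\flat$ grows at most linearly. ∎

### 4.2. Lower bounds

**Lemma 4.3.** $u^\flat(x)\le\widehat U(x)+C\varepsilon(1+|x|)$ *and* $u(x)\le U(x)+C\varepsilon(1+|x|)$.

*Proof.* Let $\rho(x)$ be the sum of $2+|x'|^2$ over all nodes $x'$ accepted no later than $x$. For $\gamma>0$, put $W=\widehat U+\gamma\rho$. If $\sigma$ satisfies (3) at $x$, then

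$$W(x)\ge V_\sigma[W](x),\qquad W(x)\ge W(x+he)+2\gamma\quad(e\in\sigma). \tag{5}$$

For $\theta\in[\tfrac12,1)$ consider

$$\Psi(x,y,a)=\theta u^\flat(y)-W(x)-\frac{|z|^2}{2\varepsilon}+\gamma\sum_{e\in E}a_e .$$

The maximum is attained because $\rho(x)\ge|x|^2$. At a maximizer, $p=z/(\theta\varepsilon)\in D^+u^\flat(y)$. Hence $|x-y|\le C\varepsilon$, with $C$ independent of $\theta$ and $\gamma$.

Suppose that some $\sigma$ satisfies (3) at $x$, and let $e\in\sigma$. If $a_e=h$, then the move $(*)$ increases $\Psi$ by at least $2\gamma-\gamma h>0$, by (5). So $a_e<h$, and maximality in $a_e$ gives

$$\theta\,p\cdot e+\gamma\le0 .$$

Thus $\sigma$ is downhill for $p$. Since $u^\flat$ is a subsolution,

$$-p\cdot v_\zeta\le N(y,v_\zeta)\quad\text{for all weights }\zeta\text{ on }\sigma. \tag{6}$$

Comparing with $(x+he,y,a)$ gives

$$W(x)-W(x+he)\le\frac{|z-he|^2-|z|^2}{2\varepsilon}\le-\theta h\,p\cdot e+Ch\varepsilon .$$

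Average this with the weights that minimize $V_\sigma[W](x)$. By (5), (6), and (2),

$$N(x,v_\zeta)\le\theta N(y,v_\zeta)+C\varepsilon\le(\theta+C_1\varepsilon)N(x,v_\zeta),$$

where $C_1$ does not depend on $\theta$ or $\gamma$. Choose $\theta=1-2C_1\varepsilon$. Then this inequality is impossible.

It follows that $x\in K_h$ and $\widehat U(x)\ge q_h(x)$. The point $y$ is within $C\varepsilon$ of $x$ and of $K$, so $\max\Psi\le C(\varepsilon+\gamma)$. Evaluate $\Psi$ at $(x',x',0)$ for an arbitrary node $x'$ and let $\gamma\to0$. We obtain $\theta u^\flat(x')\le\widehat U(x')+C\varepsilon$, which proves the first inequality.

For the second, repeat the argument with $u$ and $U$, keeping $a=0$. The downhill property was needed only for (6), and for $p\in D^+u(y)$ that inequality holds on every simplex. ∎

Theorem 4.1 follows from Lemmas 2.2, 4.2, and 4.3.

## 5. The error under grid refinement

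### 5.1. The worst-case factor

Define $\kappa=\sup_{x,\,p\ne0}H(x,p)/H^\flat(x,p)$. It is finite by (4).

**Theorem 5.1.** *If $q=0$, then $u\le u^\flat\le\kappa u$. For each speed and each stencil, $\kappa$ equals the supremum of $u^\flat(x)/u(x)$ over one-point sets $K$ and points $x\notin K$.*

*Proof.* The function $u^\flat/\kappa$ is a subsolution of $H\le1$, so it is at most $u$.

For the converse, take $x_0$ and $p\ne0$ with $H^\flat(x_0,p)<1$, and let $K=\{x_0\}$. Choose $r>0$ such that $H^\flat(x,p)\le1$ for $|x-x_0|\le2r$. With $\delta=r/f_2$, set

$$w(x)=\max\Big\{\frac{|x-x_0|}{f_2},\ \delta\tanh\frac{p\cdot(x-x_0)}{\delta}\Big\}.$$

The first function is a subsolution everywhere, and it equals $w$ for $|x-x_0|\ge r$. The second is a subsolution for $|x-x_0|<2r$. So $w$ is a subsolution with $w(x_0)=0$, and $w\le u^\flat$.

Pick $v$ with $N(x_0,v)=1$ and $-p\cdot v=H(x_0,p)$. As $t\downarrow0$,

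$$u(x_0-tv)\le t+o(t),\qquad u^\flat(x_0-tv)\ge tH(x_0,p)+o(t).$$

Taking the supremum over $x_0$ and $p$ gives $\kappa$. ∎

**Corollary 5.2.** *Suppose that $e\cdot e'\ge0$ whenever $e,e'$ belong to a common simplex. Let $N(x,v)^2=v\cdot M(x)v$, where each $M(x)$ is symmetric positive definite with condition number at most $\Upsilon^2$. Then*

$$\kappa\le\tfrac12\big(\Upsilon+\Upsilon^{-1}\big)=1+\frac{(\Upsilon-1)^2}{2\Upsilon}.$$

*Proof.* Write $-p$ as a combination, with strictly positive coefficients, of the vertices of some simplex. The angle condition makes this simplex downhill. Therefore $H^\flat(x,p)\ge|p|^2/(p\cdot Mp)^{1/2}$, whereas $H(x,p)=(p\cdot M^{-1}p)^{1/2}$. Now apply the Kantorovich inequality [10]:

$$(p\cdot Mp)(p\cdot M^{-1}p)\le\tfrac14(\Upsilon+\Upsilon^{-1})^2|p|^4 .\qquad∎$$

By Theorem 4.1, these bounds also hold asymptotically for the plain method. In particular, on such stencils a weak elliptical anisotropy causes an error of only second order in $\Upsilon-1$.

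### 5.2. When is the limit correct?

**Theorem 5.3** (Convergence criterion).

(i) *Let $q=0$. If $H^\flat(x,p)=H(x,p)$ for all $x\notin K$ and $p\in D^-u(x)$, then both methods converge to $u$, with error at most $C\sqrt h\,(1+|x|)$.*

(ii) *Suppose that either method converges locally uniformly to $u$ along some sequence $h\to0$. Then $H^\sharp(x_0,\nabla u(x_0))=1$ at every point $x_0\notin K$ where $u$ is differentiable.*

The conclusion of (ii) says that some characteristic direction lies in a simplex with no uphill vertex.

*Proof.* For (i), Lemma 3.1 with $\psi=u$ gives $u^\flat=u$, and Theorem 4.1 applies.

For (ii), write $W_h$ for the numerical solution and $p=\nabla u(x_0)$. Suppose that $H^\sharp(x_0,p)<1=H(x_0,p)$. Choose $\phi\in C^1$ with $\nabla\phi(x_0)=p$ such that $u-\phi$ has a strict local minimum at $x_0$. Let $x_h$ minimize $W_h-\phi$ over the nodes of a small fixed ball about $x_0$. Then $x_h\to x_0$. For $i\in\mathbb Z^n$ put

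$$D_h(i)=\frac{(W_h-\phi)(x_h+hi)-(W_h-\phi)(x_h)}{h}.$$

For fixed $i$ and small $h$, we have $D_h(i)\ge0$ and $x_h+hi\notin K_h$.

Assume that $D_h(i)\to0$, as is the case for $i=0$. Pass to a subsequence along which the simplex $\sigma$ in (3) at $x_h+hi$ is fixed and the minimizing weights $\zeta^h$ converge to some $\zeta$. Then (3) gives

$$D_h(i)\ge\big[N(x_0,v_\zeta)+p\cdot v_\zeta\big]+\sum_{e\in\sigma}\zeta^h_eD_h(i+e)+o(1).$$

The bracket is nonnegative because $H(x_0,p)=1$. So it vanishes, and $D_h(i+e)\to0$ whenever $\zeta_e>0$.

The face $\sigma'=\{e:\zeta_e>0\}$ thus satisfies $H_{\sigma'}(x_0,p)=1>H^\sharp(x_0,p)$. It must contain a vertex $e$ with $p\cdot e>0$. Then $p\cdot e\ge\eta$, where $\eta$ is the least positive value of $p\cdot e$ on $E$.

Replace $i$ by $i+e$ and repeat. After $l$ steps we have a vector $i_l$ such that $x_h+hi_l$ is accepted before $x_h$, $D_h(i_l)\to0$, and $p\cdot i_l\ge l\eta$. Hence

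$$W_h(x_h+hi_l)-W_h(x_h)\ge h\,(l\eta+o(1)).$$

For large $l$ this contradicts Lemma 2.3 in the plain case, and the monotone order of acceptance in the clamped case. ∎

**Corollary 5.4** (Necessary stencil radius). *Let $n=2$, and suppose $|e|\le R<(\Upsilon+\Upsilon^{-1})/2$ for all $e\in E$. There is a constant elliptical speed profile with axis ratio $\Upsilon$ such that, for $K=\{0\}$ and $q=0$, neither method converges locally uniformly to $u$ along any sequence $h\to0$.*

*Proof.* For $N(v)^2=v\cdot Mv$, the unique maximizing direction in (1) is $v=-M^{-1}p$. If $p$ has components in the ratio $1:\Upsilon$ along the long and short axes of the profile, the angle between $v$ and $-p$ has secant $(\Upsilon+\Upsilon^{-1})/2$. Orient the ellipse so that this happens for $p=(0,1)$, with $v_1>0$. Then $v$ lies outside the closed convex cone

$$\Gamma=\big\{v:\ v_2\le0,\ \ v_1\le\sqrt{R^2-1}\,|v_2|\big\}.$$

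For $p=(t,1)$ with small $t>0$, the maximizing direction is still outside $\Gamma$. On the other hand, every $e\in E$ with $p\cdot e\le0$ lies in $\Gamma$: either its second coordinate is at most $-1$, or it is a positive multiple of $-\mathbf e_1$. Thus $H^\sharp(p)<H(p)$.

The function $u=N$ is smooth away from the origin, and its gradient takes every direction. Theorem 5.3(ii) applies. ∎

**Remark 5.5** (Comparison with causal stencils). Size bounds for causal stencils, such as those in [12, 13], concern the exact solution of a discrete system in one pass. Corollary 5.4 shows that the radius must grow linearly in $\Upsilon$ even if we ask only for convergence. For large $\Upsilon$, the bound is about half the reach $\Upsilon$ of the near front in [17].

## 6. The expanding ellipse

### 6.1. A point source

For $I\subset\{1,\dots,n\}$, let $P_Ix$ be the vector obtained from $x$ by setting the coordinates outside $I$ to zero.

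**Proposition 6.1.** *Take the Cartesian stencil, $K=\{0\}$, and $q=0$. Suppose that $N$ is convex and independent of $x$, so that $u(x)=N(-x)$. Then*

$$u^\flat(x)=\max_I u(P_Ix).$$

*Proof.* Call the right-hand side $\psi$. Each $u\circ P_I$ is convex, so its superdifferential is nonempty only where it is differentiable. At such a point its gradient $p$ is supported in $I$ and satisfies $-p\cdot v\le N(v)$ for all $v$ supported in $I$. Downhill simplexes for $p$ involve only coordinates in $I$. So $u\circ P_I$ is a subsolution, and $\psi\le u^\flat$.

For the reverse inequality, let $\delta>0$ and $x\ne0$. A subgradient of $\psi+\delta|\cdot|$ at $x$ has the form $p=p'+\delta x/|x|$ with $p'\in D^-\psi(x)$. Since $\psi(x-x_i\mathbf e_i)\le\psi(x)$, convexity gives $p_i'x_i\ge0$. Hence the simplex

$$\{-\operatorname{sgn}(x_i)\,\mathbf e_i:\ x_i\ne0\}$$

is downhill for $p$. Its cone contains $-x$, and $p\cdot x\ge p'\cdot x=\psi(x)\ge N(-x)$. Thus $H^\flat(p)\ge1$. Apply Lemma 3.1 and let $\delta\to0$. ∎

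For $N(v)^2=v_1^2+2\mu v_1v_2+v_2^2$ with $|\mu|=(\Upsilon^2-1)/(\Upsilon^2+1)$, we obtain

$$u^\flat(x)=\max\{u(x),|x_1|,|x_2|\}.$$

Each sublevel set is the true ellipse intersected with a square. At $x=(1,-\mu)$, the ratio $u^\flat/u$ equals $(1-\mu^2)^{-1/2}=(\Upsilon+\Upsilon^{-1})/2$. So Corollary 5.2 is sharp for every $\Upsilon$.

Up to a time scale, the example in [17, Figure 2(b)] is the case $\mu=1/2$. The clamped method overestimates the arrival time there by up to a factor $2/\sqrt3$, and the plain method is asymptotically no worse. The plain method does not converge to $u$ along any sequence. Indeed, for $p=(t,1)$ with small $t>0$, the maximizing direction is close to $(\tfrac12,-1)$. It requires the uphill vertex $\mathbf e_1$, so Theorem 5.3(ii) applies.

### 6.2. Instability of the plain method

We keep the same ellipse, reflected for convenience:

$$N(v)^2=v_1^2-v_1v_2+v_2^2 .$$

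Take the Cartesian stencil, $K=[0,1]\times\{0\}$, and $h=1/m$ with $m\ge11$. For $0<s\le1/100$ and $d_0\in\{0,2s\}$, give the exit nodes the labels

$$q_h(ih,0)=s(1-ih)+d_0h\,\mathbf 1_{\{i\text{ odd}\}},\qquad 0\le i\le m.$$

**Theorem 6.2.** *There is a continuous function $d:[0,\frac1{100}]\to[0.019,0.092]$, with $d(0)=(5-3\sqrt2)/14$, such that the following holds. At the nodes of $Q=[0,\frac12]\times[0,\frac1{10}]$, for any tie-breaking, the plain method gives*

$$U(x)=\begin{cases}s(1-x_1)+x_2,&d_0=0,\\[2pt] s(1-x_1)+x_2-d(s)\min(x_1,x_2)+O(h),&d_0=2s,\end{cases}$$

*uniformly in $s$.*

For fixed $s$, a perturbation of size $O(h)$ thus changes the limit. We may also let $s=s_h$ tend to zero as fast as we please. Both families of labels then approximate $q=0$, yet the limits on $Q$ are $x_2$ and $x_2-d(0)\min(x_1,x_2)$.

In the perturbed run, every second node of a row is accepted just after its left neighbor, with a value *below* that neighbor's. This pattern reproduces itself in the next row.

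*Proof.* Use $h$ as the unit of length and of time. Denote the neighbors of a node $z=(i,j)$ by $z_\leftarrow,z_\rightarrow,z_\uparrow,z_\downarrow$.

*Step 1: Updates.* We have

$$N(v)\ge|v_2-v_1/2|,\qquad N(v)\ge\tfrac{\sqrt3}2\max(|v_1|,|v_2|),\qquad N(v_\zeta)\ge\tfrac12. \tag{7}$$

If $z_\leftarrow$ and $z_\downarrow$ have values $\alpha$ and $\beta$ with $|\alpha-\beta|\le3/2$, their joint update is

$$B(\alpha,\beta)=\frac{\alpha+\beta}2+\frac12\sqrt{1-\frac{(\alpha-\beta)^2}{3}} .$$

Apply Observation 2.1 to the affine functions $0$, $s(m-i)$, and $sm-i/2+j$. The first gives $U\ge0$. The second shows that every update at an exit node is at least $s(m-i)-s+\frac12$, so the exit nodes keep their labels. The third gives

$$U(-1,j)\ge sm+j+\tfrac12. \tag{8}$$

*Step 2: Predicted values.* If $d_0=0$, let all $d_j=0$ and $P=\emptyset$. If $d_0=2s$, define

$$d_j=1-B(1+s,d_{j-1}),\qquad P=\{(i,j):\ i\ge j\ge1,\ i-j\text{ even}\}.$$

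For $0\le s\le0.01$, the map $d\mapsto1-B(1+s,d)$ sends $[0,0.1]$ into $[0.019,0.092]$ and has Lipschitz constant less than $3/4$. Let $d(s)$ be its fixed point. It is continuous in $s$, and $d(0)$ solves $28d^2-20d+1=0$. In the perturbed case, $s<d_j\le0.1$ for all $j$, and $d_j\to d(s)$ geometrically.

Put $t_j=\sum_{l=1}^j(1-d_l)$. For $i,j\ge0$ define

$$G(i,j)=s(m-i)+\begin{cases}t_i+j-i,&i\le j,\\ t_j,&i\ge j,\ i-j\text{ even},\\ t_j+d_j,&i\ge j,\ i-j\text{ odd}.\end{cases}$$

This agrees with the labels at the exit nodes. Let $T(z)=G(z_\leftarrow)$ for $z\in P$, and $T(z)=G(z)$ otherwise. Substitution gives the following facts.

(a) $G\le T\le G+0.11$. Horizontally adjacent values of $G$ differ by at most $0.11$. For $j\ge1$, we have $0.8\le G(z)-G(z_\downarrow)\le1$.

(b) If $z\in P$, then $z_\leftarrow\notin P$, $G(z)=B(G(z_\leftarrow),G(z_\downarrow))$, and $T(z)<G(z_\downarrow)+1$. The last inequality is $s<d_{j-1}$.

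(c) If $z\notin P$ and $j\ge1$, then $T(z)=G(z_\downarrow)+1$. If also $i\ge1$, then $T(z_\leftarrow)>T(z)$. The difference is $s$ when $d_0=0$. When $d_0=2s$, it is $s+d_i$ for $i<j$ and $2s$ for $i>j$.

Set $\lambda_i=(m-i)/4$. Call a node $z=(i,j)$ with $i,j\ge0$ *inner* if $T(z)<\lambda_i$. No node with $i\ge m$ is inner.

For $j\ge1$, the *predecessors* of $z$ are $z_\downarrow$ and, if $z\in P$, also $z_\leftarrow$. Passing to a predecessor does not increase $T$. So the predecessors of an inner node are inner.

*Step 3: Induction.* We prove the following claim along the order of acceptance, for nodes with $i,j\ge0$.

> An inner node is accepted with value $G(z)$, and after $z_\leftarrow$ if $z\in P$. Any other node is accepted with value at least $\lambda_{i+1}$.

For $j=0$ or $i\ge m$ this follows from Step 1. Otherwise, let $z$ be about to be accepted, and write $T=T(z)$. By the induction hypothesis, (a), and (8), those neighbors of $z$ that are already accepted satisfy

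$$U(z_\leftarrow)\ge\min(T-\tfrac14,\ \lambda_i),\qquad U(z_\rightarrow),\,U(z_\uparrow)\ge\min(T-\tfrac14,\ \lambda_i-\tfrac12),$$

$$U(z_\downarrow)\ge\min\big(G(z_\downarrow),\ \lambda_i-\tfrac14\big).$$

By (7), an update not involving $z_\downarrow$ exceeds the smallest value it uses by at least $\frac12$. The update from $z_\downarrow$ alone is $U(z_\downarrow)+1$. The update from $\{z_\rightarrow,z_\downarrow\}$ is at least $\min(U(z_\rightarrow)+\frac12,\,U(z_\downarrow)+1)$. So every update except the one from $\{z_\leftarrow,z_\downarrow\}$ is at least

$$\min\big(T+\tfrac14,\ \lambda_i,\ G(z_\downarrow)+1\big). \tag{9}$$

The remaining update is at least

$$\min\Big(U(z_\leftarrow),\ U(z_\downarrow)+\tfrac{\sqrt3}2\Big)\ge\min(T,\lambda_i)-\tfrac14 .$$

If $z$ is not inner, then $G(z_\downarrow)+1\ge T\ge\lambda_i$, and these bounds give $U(z)\ge\lambda_{i+1}$.

Suppose now that $z$ is inner. At any step up to the present one, start at $z$ and follow unaccepted predecessors as long as possible. We reach an unaccepted inner node $z'$ all of whose predecessors are accepted. Its tentative value is at most $G(z')\le T(z')\le T$. Consequently,

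$$\text{every value accepted so far, including }U(z),\text{ is at most }T. \tag{10}$$

If $z\in P$, then the quantity (9) exceeds $T$, by (b). So $z$ is updated from $\{z_\leftarrow,z_\downarrow\}$. Both nodes are inner and already accepted, and (b) gives $U(z)=G(z)$.

If $z\notin P$, we show that $z_\leftarrow$ has not been accepted. Suppose it has. If it lies in column $-1$, its value exceeds $T$ by (8). If $i\ge1$ and it is not inner, its value is at least $\lambda_i>T$. If it is inner, then either it or its own left neighbor has been accepted with the value $T(z_\leftarrow)$, which exceeds $T$ by (c). Each case contradicts (10).

So the update from $\{z_\leftarrow,z_\downarrow\}$ is unavailable, and (9), (10), and (c) give $U(z)=T=G(z)$. This proves the claim.

*Step 4: Conclusion.* For $0\le i\le m/2$ and $0\le j\le m/10$,

$$T(z)-s(m-i)\le0.1m+0.21<0.12m\le\lambda_i-s(m-i).$$

So these nodes are inner, and $U=G$ there. Finally, $t_j=j$ in the unperturbed case, and $t_j=(1-d(s))j+O(1)$ in the perturbed case. Returning to the original units completes the proof. ∎

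## 7. Conclusions

On a lattice, the clamped Dijkstra-like method converges whether or not its stencil is causal. The loss of causality changes the equation it solves: motion is restricted to downhill simplexes, and the maximal subsolution is selected. The plain method is asymptotically bounded by that limit. By Theorem 6.2, no function of $(f,K,q)$ and the stencil describes its own limit for all consistent approximations of the data.

Three questions remain. We have not determined whether the plain method converges for a point source with exact data. The two conditions in Theorem 5.3 leave a gap at gradients orthogonal to a stencil vector. Finally, the proof of Theorem 4.1 uses translation invariance of the stencil and does not cover unstructured meshes.
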